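# Path Validation: Tuning Decision Rules Without Stability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed regression blends least squares with empirical optimization and leaves the blend to cross-validation. But validation measures how a rule performs on degraded data, and a rule that solves an optimization problem may behave very differently on the full data. Existing remedies require smooth rules or weakly coupled decisions. We propose *path validation*, an algorithm that requires neither. Given $d$ responses with Gaussian noise of variance $\sigma^2$ and $J$ arbitrary rules, it matches the best rule trained on all the data to within $O(\sigma D d^{1/4}\sqrt{\log J})$ on any decision set of diameter $D$. For squared error, the excess is $O(\sigma^2\sqrt d\log J)$. We prove that the second bound is optimal up to a constant factor for $\log J\le\sqrt d$. We also prove that, for $\log J\le d^{1/7}$, no selection procedure improves the first by more than a factor of order $\sqrt{\log d}$.

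## 1 Introduction

A regression model that feeds a decision can be fit by ordinary least squares (OLS), or by empirical optimization (EO) of the decision loss. Kao, Van Roy, and Yan [11] proposed directed regression (DR), which combines the two with a weight $\lambda$. For quadratic losses and a Gaussian model of missing features, they showed that a suitable weight is optimal. They left open how well the weight can be chosen from data, and how to treat other objectives.

These two questions are hard to answer together. With combinatorial decisions, a slight loss of data can change the solution entirely, and when each unknown is observed only a few times, cross-validation can fail to find a good parameter [9]. Methods that do succeed in this regime rely on the optimization problem being weakly coupled [8, 9].

The same obstacle arises in estimation. Without setting data aside, one can match the best of several affine estimators [6, 12] or Lipschitz estimators [3]. We know of no comparable guarantee for arbitrary estimators.

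In this paper, we show that no structure is needed. Our algorithm, path validation (PV), treats the candidate rules as black boxes and calls each about $\sqrt d$ times. Its benchmark is the best candidate trained on the full data, and its guarantee holds for every mean vector. In particular, it tunes DR for every 0–1 program with $d$ uncertain objective coefficients, whatever the constraints. The excess loss per coefficient is of order $d^{-1/4}$, up to a logarithmic factor.

We also prove lower bounds, which identify the cost of training and choosing on the same data. For unrestricted candidates, this cost is that of having an independent validation set $1/\sqrt d$ times as informative as the training set.

## 2 Rule Selection for Decision-Making

We hold the features fixed and stack all training responses in a vector $y\in\Re^d$ with mean $\theta$. With $N$ training pairs and $M$ response variables, $d=NM$. A decision $u$ is chosen from an arbitrary set $\mathcal U$ and incurs the loss

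$$\ell(u,\theta)=c(u)+a(u)^\top\theta ,$$

where $c$ and $a$ are known. This is also the expected loss against fresh responses at the training features, which is the criterion analyzed in [11].

A *rule* is a measurable map from $\Re^d$ to $\mathcal U$. Given candidate rules $u_1,\dots,u_J$ with $J\ge2$, we seek a possibly randomized rule $\hat u$ with small *excess loss*

$$\mathcal E(\hat u,\theta)=\mathrm E\,\ell(\hat u(y),\theta)-\min_{j}\mathrm E\,\ell(u_j(y),\theta).$$

We call $\hat u$ a *selection rule* if it always returns one of $u_1(y),\dots,u_J(y)$.

DR supplies a natural family of candidates. Let $u^*(z)$ be a measurable minimizer of $\ell(\cdot,z)$, and let $\Pi$ be the orthogonal projection onto the span of the features. Define

$$u^\lambda(y)=u^*\big((1-\lambda)\Pi y+\lambda y\big). \tag{1}$$

When $u$ is the coefficient vector and the loss is that of [11], the map $u^*$ is linear, and (1) equals $(1-\lambda)r^{\rm OLS}+\lambda r^{\rm EO}$.

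**Example 1.** *An advertiser chooses among $d$ placements. Placement $i$ has unknown mean revenue $\theta_i$, of which one noisy measurement $y_i$ is available. Budgets, contracts, and exclusivity clauses restrict the choice to a set $\mathcal U\subseteq\{0,1\}^d$, and a bundle $u$ has price $c(u)$. The loss is $c(u)-u^\top\theta$. The advertiser could trust a regression on placement features, trust the raw measurements, blend the two as in (1), or use a neural network. The expected losses of these rules can differ by an amount of order $d$.*

## 3 Algorithms

A Gaussian observation can be split into independent training and validation copies by adding and subtracting artificial noise [15, 16]. This gives an unbiased estimate of a rule's loss, but at a higher noise level than that of $y$. PV instead adds noise in many small steps, runs an online learner backward along the resulting path, and applies the final weights to rules trained on $y$ itself.

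We consider two settings. In each, we first replace $u_j$ by a safeguarded version $\tilde u_j$.

- **Bounded decisions.** Here $\|a(u)-a(u')\|\le D$ for all $u,u'\in\mathcal U$. Given data $z$, find the candidate with the least in-sample loss $\ell(u_j(z),z)$. Substitute its decision for that of each candidate whose in-sample loss is larger by more than $\sigma D\sqrt d$.
- **Quadratic loss.** Here $u$ is an unconstrained vector and $\ell(u,\theta)=u^\top G_1u+u^\top G_2\theta$, with $G_1$ symmetric and positive definite. Let $\kappa=\frac14\|G_2^\top G_1^{-1}G_2\|$, so that $\kappa=1$ for squared error. In the norm $\|G_1^{1/2}\cdot\|$, project each $u_j(z)$ onto the ball of radius $2\sigma\sqrt{\kappa d}$ around $u^*(z)$.

The algorithm takes a step size $\eta>0$ and uses the constants

$$\Lambda=2+\log J,\qquad \alpha=\frac1{2d+1},\qquad \gamma=\frac1{\sqrt d},\qquad \beta=\frac\gamma\Lambda .$$

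It proceeds as follows.

1. Sample $T$ with $\mathrm P(T=t)=\gamma(1-\gamma)^t$ for $t\ge0$. Let $Y_0=y$ and $Y_t=Y_{t-1}+\zeta_t$, where the $\zeta_t$ are independent $\mathcal N(0,\alpha\sigma^2I)$ vectors.
2. Let $q^{(T)}$ be uniform on $\{1,\dots,J\}$. For $t=T,\dots,1$:
   - Score the candidates by $s_j=\ell(\tilde u_j(Y_t),\,Y_t-\zeta_t/\alpha)$.
   - Form the probability vector $p_j\propto q^{(t)}_je^{-\eta s_j}$.
   - Let $q^{(t-1)}$ be the probability vector $q$ for which $q_j\exp(-\beta\log^2q_j)\propto p_j$.
3. With bounded decisions, return $\tilde u_j(y)$ with probability $q^{(0)}_j$. With quadratic loss, return $\sum_jq_j^{(0)}\tilde u_j(y)$.

The map $x\mapsto x\exp(-\beta\log^2x)$ is an increasing bijection of $(0,1]$. Hence $q^{(t-1)}$ exists, is unique, and can be found by a scalar search over the constant of proportionality. Each candidate is called $T+1$ times, and $\mathrm E[T+1]=\sqrt d$.

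Several ingredients are borrowed. Scoring a rule on the next increment of information is the idea of progressive validation [4]. The update uses exponential weights [5], and its last part lifts small weights, as tracking algorithms do [10]. The new element is a guarantee for the *last* weights, at the *original* noise level, for rules with no continuity. Baraud, Giraud, and Huet [2] also select among arbitrary estimators, but their bound has a leading constant above one and depends on approximating the estimators by linear models.

## 4 Theoretical Analysis

We now state upper and lower bounds on excess loss. Proofs are in the appendix.

### 4.1 Model

We assume that $y=\theta+\sigma g$, where $g\sim\mathcal N(0,I_d)$ and $\sigma$ is known. Any known nonsingular covariance reduces to this case by a change of coordinates. The vector $\theta$ is arbitrary, so the features may be misspecified in any way. The candidates need only have finite expected losses. Below, $C$ and $c_0$ denote positive absolute constants whose values may change.

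### 4.2 Performance Guarantees

Our first theorem covers every bounded decision problem.

**Theorem 1.** *With bounded decisions and $\eta=\sqrt{2\Lambda}\,d^{-3/4}/(\sigma D)$, PV is a selection rule, and for all candidates and all $\theta$,*

$$\mathcal E(u^{\rm PV},\theta)\le 6\,\sigma D\,d^{1/4}\sqrt{2+\log J}.$$

Running PV on a grid of weights gives a guarantee for DR.

**Corollary 1.** *Fix $B\ge0$ and let $G=\lceil d+B^2\rceil$. With bounded decisions, apply PV to the rules (1) for $\lambda=0$ and for $\lambda=e^{-i/G}$, $i=0,\dots,Gd$. Whenever $\|(I-\Pi)\theta\|\le\sigma B$,*

$$\mathrm E\,\ell(u^{\rm PV}(y),\theta)\le\inf_{\lambda\in\{0\}\cup[e^{-d},1]}\mathrm E\,\ell(u^\lambda(y),\theta)+C\sigma D\,d^{1/4}\sqrt{\log(2+d+B)}.$$

In Example 1 we have $D\le\sqrt d$. For $B$ polynomial in $d$, the remainder is therefore $O(\sigma d^{3/4}\sqrt{\log d})$, regardless of the constraints and prices.

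Curvature of the loss permits a smaller remainder.

**Theorem 2.** *With quadratic loss and $\eta=1/(70\sigma^2\kappa d)$, for all candidates and all $\theta$,*

$$\mathcal E(u^{\rm PV},\theta)\le220\,\sigma^2\kappa\sqrt d\,(2+\log J).$$

The candidates may involve subset selection, tree fitting, or their own internal tuning. In particular, the theorem applies to combinations of DR with subset selection, a direction raised in [11].

### 4.3 Optimality

If the candidates did not depend on the data, the two remainders could be reduced to order $\sigma D\sqrt{\log J}$ and $\sigma^2\kappa\log J$. The next two theorems show that, in general, the additional powers of $d$ are necessary.

**Theorem 3.** *Consider squared error. For all sufficiently large $d$ and all $J\ge2$, there are $J$ candidates such that every rule $\hat u$ satisfies*

$$\sup_\theta\mathcal E(\hat u,\theta)\ge c_0\,\sigma^2\min\{d,\ \sqrt d\log J\}.$$

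The rule $\hat u(y)=y$ has excess loss at most $\sigma^2d$. Theorems 2 and 3 thus show that the minimax cost of combining $J$ arbitrary estimators of a Gaussian mean is of exact order $\sigma^2\min\{d,\sqrt d\log J\}$.

**Theorem 4.** *Let $\mathcal U=[-1,1]^d$ and $\ell(u,\theta)=u^\top\theta$, so that $D=2\sqrt d$. For all sufficiently large $d$ and $2\le J\le\exp(d^{1/7})$, there are $J$ candidates such that every selection rule $\hat u$ satisfies*

$$\sup_\theta\mathcal E(\hat u,\theta)\ge c_0\,\sigma D\,d^{1/4}\sqrt{\frac{\log J}{\log d}}.$$

Since the loss is linear, this bound also applies to data-dependent convex combinations of the candidates.

### 4.4 Interpretation

In $d$ dimensions, a relative change in noise variance much smaller than $1/\sqrt d$ cannot be detected. This fact underlies Gaussian sample amplification [1] and the bias bounds in [16]. It means that every rule is stable in distribution, however unstable its output.

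Applied to a single split, this fact gives a weaker bound than Theorem 1. Roughly, holding out a fraction $\alpha$ changes the law of the training data by $\alpha\sqrt d$, and this is multiplied by a loss range of order $\sigma D\sqrt d$. Balancing the product against the validation error $\sigma D/\sqrt\alpha$ gives $\sigma Dd^{1/3}$.

Our analysis applies stability to the learner's weights instead. Imagine extending the path by one step, to data slightly cleaner than $y$. If some candidate were much better than PV on $y$, this step would raise its expected log-weight. But the extended path has nearly the same law as the original, so the log-weight cannot rise by much. Only this imagined step needs unbiased scores.

The lower bounds use codes at capacity, where estimation error changes abruptly [14] over a window of order $\sqrt d$ nats [17]. One code suffices for Theorem 3. Theorem 4 requires abrupt changes to occur much more often, so we link many codes through secret sharing [18] and wiretap randomization [19]. Elder [7] earlier used codes to create posterior uncertainty in adaptive data analysis.

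## 5 Extensions

The argument also applies to random features and non-Gaussian data. Suppose that $y$ is an unordered sample from an arbitrary distribution, and that its size is Poisson with mean $N\ge1$, as when observations arrive over a fixed period. Each decision incurs a loss in $[0,1]$ on a fresh observation.

Modify PV so that $Y_t$ is obtained from $Y_{t-1}$ by deleting each observation independently with probability $1/(N+1)$. Let $s_j$ be the total loss of $u_j(Y_t)$ on the deleted observations. Omit the safeguard, set $\gamma=N^{-1/2}$, $\beta=\gamma/\Lambda$, and $\eta=\sqrt{12\Lambda}\,N^{-1/4}$, and return $u_j(y)$ with probability $q_j^{(0)}$.

**Theorem 5.** *For every distribution and all candidates, the expected out-of-sample loss of this procedure exceeds that of the best candidate trained on the whole sample by at most $N^{-1/4}\sqrt{3(2+\log J)}$.*

Luo and Barber [13] show that testing the performance of black-box algorithms on a limited sample is hard. Theorem 5 concerns a different task, since PV never certifies which candidate is best.

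Several questions remain. A factor of $\sqrt{\log d}$ separates Theorems 1 and 4. Theorem 4 does not cover procedures that leave the convex hull of the candidates. Both lower bounds use specially built candidates, so a smaller exponent may be attainable for the family (1). Finally, we have not studied PV numerically.

## Appendix

We begin with the imagined step. Realize the data as $y=Y_{-1}+\zeta_0$, where $Y_{-1}\sim\mathcal N(\theta,(1-\alpha)\sigma^2I)$ and $\zeta_0\sim\mathcal N(0,\alpha\sigma^2I)$ are independent. Let $Z=y-\zeta_0/\alpha$. Then $\mathrm{Cov}(Z,y)=0$ and $(1-\alpha)/\alpha=2d$, so

$$Z\sim\mathcal N(\theta,2d\sigma^2I)\quad\text{independently of }(y,q^{(0)}). \tag{2}$$

The variance ratio of $y$ to $Y_{-1}$ is $1+1/(2d)$. Their laws therefore satisfy

$$\chi^2(y\,\|\,Y_{-1})=\Big(1-\frac1{4d^2}\Big)^{-d/2}-1\le\frac1d. \tag{3}$$

Write $q=q^{(0)}$, $s_j=\ell(\tilde u_j(y),Z)$, and $s_{\rm mix}=-\eta^{-1}\log\sum_jq_je^{-\eta s_j}$.

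**Lemma 1.** *For every $j$, $\ \mathrm E[s_{\rm mix}-s_j]\le3\Lambda/(\eta\sqrt d)$.*

*Proof.* Carry out step 2 once more, with $t=0$, producing $p$ and $q'$. Let $\Phi=-\log q_j$ and $\Phi'=-\log q'_j$. Because of the safeguard, score differences at step $t$ are bounded by a fixed affine function of $\|\zeta_t\|$. By (4) below, the last part of each update increases a negative log-weight by at most $\beta\Lambda^2$. Since $T$ is geometric, $\Phi$ and $\Phi'$ have finite second moments.

If $i$ is drawn from $q'$, then $-\log q_i'$ exceeds $\log J+x$ with probability at most $e^{-x}$. Hence $\sum_iq'_i\log^2q'_i\le\Lambda^2$. Jensen's inequality gives $\sum_iq_i'\exp(-\beta\log^2q_i')\ge e^{-\beta\Lambda^2}$, and so

$$-\log p_j\ge\Phi'+\beta\Phi'^2-\beta\Lambda^2. \tag{4}$$

It follows that

$$\eta(s_{\rm mix}-s_j)=\log p_j-\log q_j\le\Phi-\Phi'-\beta\Phi'^2+\beta\Lambda^2. \tag{5}$$

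Let $\psi(z)$ be the expected final negative log-weight of $j$ when the algorithm receives data $z$ and uses a path of length $T+1$. The update does not depend on $t$, and the increments $\zeta_0,\zeta_1,\dots$ are i.i.d. and independent of $Y_{-1}$. Therefore $\mathrm E[\Phi'\mid Y_{-1}]=\psi(Y_{-1})$. Since $T$ is memoryless and $\psi\ge0$,

$$\mathrm E\Phi=\gamma\log J+(1-\gamma)\mathrm E\psi(y)\le\gamma\Lambda+\mathrm E\psi(y).$$

By (3) and the Cauchy–Schwarz inequality,

$$\mathrm E\psi(y)-\mathrm E\Phi'\le\sqrt{\mathrm E\Phi'^2/d}\le\beta\,\mathrm E\Phi'^2+\frac1{4\beta d}.$$

The expectation of (5) is thus at most $\gamma\Lambda+\beta\Lambda^2+1/(4\beta d)\le3\Lambda/\sqrt d$. $\square$

*Proof of Theorem 1.* For any two decisions, the in-sample and true loss differences disagree by at most $\sigma D\|g\|$. The safeguard therefore increases a candidate's expected loss by at most

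$$\sigma D\,\mathrm E(\|g\|-\sqrt d)_+\le\sigma D\,\mathrm E\big|\|g\|^2-d\big|/\sqrt d\le\sqrt2\,\sigma D.$$

For the same reason, the numbers $\ell_j=\ell(\tilde u_j(y),\theta)$ lie in an interval of length $\sigma D(\sqrt d+\|g\|)$.

Let $a_j=a(\tilde u_j(y))$, and let bars denote averages under $q$. Then $s_j-\bar s=\ell_j-\bar\ell+(a_j-\bar a)^\top(Z-\theta)$, with $\|a_j-\bar a\|\le D$. By (2), Jensen's inequality, and Hoeffding's lemma,

$$\eta\,\mathrm E[\bar s-s_{\rm mix}\mid y,q]\le\log\sum_jq_je^{-\eta(\ell_j-\bar\ell)}+\eta^2d\sigma^2D^2\le\eta^2\sigma^2D^2\Big(\frac{(\sqrt d+\|g\|)^2}8+d\Big).$$

The right side has mean at most $\frac32\eta^2\sigma^2D^2d$. By (2), $\mathrm E\bar s$ is the expected loss of PV and $\mathrm Es_j=\mathrm E\ell_j$. Lemma 1 now gives

$$\mathcal E\le\frac{3\Lambda}{\eta\sqrt d}+\frac32\eta\sigma^2D^2d+\sqrt2\sigma D=3\sqrt2\,\sigma Dd^{1/4}\sqrt\Lambda+\sqrt2\sigma D.$$

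The result follows because $\Lambda\ge2$. $\square$

*Proof of Corollary 1.* Let $w_\lambda=(1-\lambda)\Pi y+\lambda y$ and $R(w)=\ell(u^*(w),\theta)-\ell(u^*(\theta),\theta)$. Optimality of $u^*(w)$ at $w$ gives $0\le R(w)\le D\|w-\theta\|$. Hence $\mathrm ER(w_\lambda)^2\le\sigma^2D^2G$.

For $\lambda\in[e^{-d},1]$, take a grid point $\lambda'$ such that $s=\lambda/\lambda'$ satisfies $|\log s|\le1/G$. The densities $f$ and $f'$ of $w_\lambda$ and $w_{\lambda'}$ obey

$$\|\sqrt f-\sqrt{f'}\|_2^2\le\mathrm{KL}(f\|f')\le\tfrac d2(s^2-1-\log s^2)+\tfrac12(s-1)^2B^2\le C/G .$$

Consequently,

$$|\mathrm ER(w_\lambda)-\mathrm ER(w_{\lambda'})|\le\|\sqrt f-\sqrt{f'}\|_2\,\|R(\sqrt f+\sqrt{f'})\|_2\le C\sigma D.$$

Apply Theorem 1 with $J=Gd+2$. $\square$

*Proof of Theorem 2.* Put $v=G_1^{1/2}u$ and $H=-\frac12G_1^{-1/2}G_2$. Then $\ell(u,\theta)=\|v-H\theta\|^2-\|H\theta\|^2$ and $\|H\|^2=\kappa$. Let $\omega=\sigma^2\kappa d$, so that $\eta=1/(70\omega)$, and let $A$ be the event $\|g\|^2\le4d$. Outside $A$ we have $\|g\|^2\le4(\|g\|^2-d)^2/(9d)$, so $\mathrm E[\|g\|^2;A^c]\le1$.

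On $A$, the safeguard's ball contains $H\theta$, and projection cannot increase the loss. Outside $A$, every point of the ball is within $2\sigma\sqrt\kappa\|g\|$ of $H\theta$. The safeguard therefore costs at most $4\sigma^2\kappa$ in expectation.

Let $v_j=G_1^{1/2}\tilde u_j(y)$ and $\bar v=\sum_jq_jv_j$. Define $e_j=v_j-\bar v$ and $x_j=-2\eta\,e_j^\top(\bar v-H\theta)$, so that $\sum_jq_jx_j=0$. With $s_0=\ell(u^{\rm PV},Z)$, (2) yields

$$\mathrm E[e^{-\eta(s_j-s_0)}\mid y,q]\le\exp\big(x_j-\eta\|e_j\|^2+4\eta^2\omega\|e_j\|^2\big)=\exp\big(x_j-\tfrac{66}{70}\eta\|e_j\|^2\big). \tag{6}$$

On $A$, both $\|e_j\|$ and $\|\bar v-H\theta\|$ are at most $4\sqrt\omega$. Hence $|x_j|\le\frac12$ and $x_j^2\le\frac{64}{70}\eta\|e_j\|^2$, so (6) is at most $e^{x_j-x_j^2}\le1+x_j$. Outside $A$, we have $x_j\le8\eta\sigma^2\kappa\|g\|^2$.

Averaging (6) under $q$ and applying Jensen's inequality gives $\mathrm E[s_0-s_{\rm mix}]\le8\sigma^2\kappa$. By Lemma 1, $\mathcal E\le210\sigma^2\kappa\sqrt d\,\Lambda+12\sigma^2\kappa$, which implies the result. $\square$

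For the lower bounds, rescale so that $\sigma=1$. For $x,z\in\Re^k$, define

$$\iota(x,z)=\tfrac k2\log2+\tfrac14\|z\|^2-\tfrac12\|z-x\|^2 .$$

This is the log density ratio of $\mathcal N(x,I)$ to $\mathcal N(0,2I)$ at $z$. Let $X$ and $g$ be independent standard Gaussian vectors. We use two facts.

- **(F1)** For each $z$, $\mathrm Ee^{\iota(X,z)}=1$. Hence $\mathrm P(\iota(X,z)\ge x)\le e^{-x}$.
- **(F2)** The variable $\iota(X,X+g)-\frac k2\log2$ is a sum of $k$ i.i.d. terms with mean zero, variance $\frac12$, and finite third moment.

*Proof of Theorem 3.* Since candidates can be repeated, we may assume that $\log J\le\sqrt d$. Draw $n$ independent codewords from $\mathcal N(0,I_d)$, and let $\theta$ be uniform among them. Let $V(n)$ be the Bayes mean squared error, averaged over codebooks.

Split a codebook of size $Jn$ into $J$ equal parts, and let $u_j$ be the posterior mean for part $j$. For each $\theta$, the best candidate is at least as good as the one whose part contains $\theta$. Hence, for some codebook, every rule has worst-case excess loss at least $V(Jn)-V(n)$.

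Let $\theta'$ be a posterior sample, so that $V(n)=\frac12\mathrm E\|\theta-\theta'\|^2$. Put $I_0=\frac d2\log2$ and $\epsilon=2/A^2+e^{-A/2}$, where $A$ is a large constant. By (F2), $\iota(\theta,y)$ is within $A\sqrt d/2$ of $I_0$ except with probability at most $2/A^2$.

First suppose that $\log n\le I_0-A\sqrt d$. By (F1), thresholding $\iota$ at $I_0-A\sqrt d/2$ identifies the codeword except with probability at most $\epsilon$. Thus $\mathrm P(\theta'\ne\theta)\le2\epsilon$. Both $y-\theta$ and $y-\theta'$ are standard Gaussian, so Cauchy–Schwarz gives $V(n)\le Cd\sqrt\epsilon$. Fix $A$ so that this is at most $d/80$ and $\epsilon\le\frac14$.

Next suppose that $A\sqrt d\le\log n-I_0\le(A+1)\sqrt d$. If $y$ were replaced by an independent $\mathcal N(0,2I)$ vector, any guess of the codeword would succeed with probability $1/n$. Changing measure gives

$$\mathrm P(\theta'=\theta)\le2/A^2+e^{I_0+A\sqrt d/2}/n\le\epsilon .$$

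A ball of squared radius $d/10$ has standard Gaussian measure at most $(e/10)^{d/2}$. The probability that another codeword lies this close to $\theta$ is therefore at most $n(e/10)^{d/2}$, which is below $\frac14$ for large $d$. Hence $V(n)\ge d/40$.

Along the powers of $J$, one passes from the first range to the second in at most $(2A+2)\sqrt d/\log J$ steps. One of these steps increases $V$ by at least $c_0\sqrt d\log J$. $\square$

*Proof of Theorem 4.* We construct a prior under which posterior probabilities have large gradients, and then turn those gradients into candidates.

**Step 1: the prior.** Let $L$ be a large integer, $m=\lfloor\sqrt L\rfloor$, and $\mathcal T=\{\lfloor L/2\rfloor+1,\dots,\lfloor L/2\rfloor+m\}$. Choose a prime $Q\in[L^8,2L^8]$, and set

$$K=2\log Q,\qquad k=\lceil(C_1LK)^2\rceil,\qquad n=\lceil2^{k/2}\rceil,$$

where $C_1$ is a large absolute constant. Take $L$ as large as possible subject to $kL<d$. Then $d\asymp L^3\log^2L$.

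For each $t\in\mathcal T$, draw a uniform polynomial $P_t$ of degree less than $t$ over $\mathbb F_Q$. For each block $b=1,\dots,L$, draw a uniform index $i_b\in\{1,\dots,n\}$. The *address* of block $b$ is $\omega_b=(i_b,(P_t(b))_{t\in\mathcal T})$. For every block and every possible address, draw a codeword $X_b(\cdot)\sim\mathcal N(0,I_k)$. All these draws are independent. Let $\theta_b=X_b(\omega_b)$ and $y_b=\theta_b+g_b$. Posteriors condition on the codebook, and expectations average over it.

Define $\tau_r=|\{t\in\mathcal T:t\ge r\}|\log Q$. Given the addresses of any $r-1$ blocks, the address of another block is uniform on $ne^{\tau_r}$ values. Note that $0\le\tau_r-\tau_{r+1}\le K$ and $\tau_r\le mK$.

Let $h_b=\iota(\theta_b,y_b)-\log n$. These variables are i.i.d., and we order them as $h_{(1)}\ge\dots\ge h_{(L)}$. Define

$$\pi(t,P;y)=\mathrm P(P_t=P\mid y),\qquad\pi_t=\pi(t,P_t;y),\qquad W(y)=\max_{t,P}\|\nabla_y\pi(t,P;y)\|.$$

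Steps 2–5 show that $\mathrm EW\ge c_0L$.

**Step 2: when $P_t$ is revealed.** Let $\mathcal R_t$ be the event that $h_{(r)}\ge\tau_r+K$ for all $r\le t$. We claim that

$$\mathrm E[1-\pi_t;\mathcal R_t]\le L^{-4}. \tag{7}$$

Consider a decoder with $t$ stages. At stage $r$, it scans in a fixed order the undecoded blocks and their addresses consistent with those already accepted. It accepts the first whose codeword $x$ satisfies $\iota(x,y_b)-\log n\ge\tau_r+K$, and gives up if there is none. After $t$ stages, it interpolates a polynomial $\hat P$.

Compare this decoder with an ideal run that scans only true addresses. The ideal run is determined by $(\omega,\theta,y)$, and on $\mathcal R_t$ it completes all stages. Given $(\omega,\theta,y)$, the false codewords are independent standard Gaussians. By (F1) and a union bound, the two runs differ with probability at most $L^2e^{-K}$.

In particular, the probability of a wrong output is at most $L^2e^{-K}$. That probability equals $\mathrm E[1-\pi(t,\hat P;y);\text{ there is an output}]$. The left side of (7) is therefore at most $2L^2e^{-K}\le L^{-4}$.

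**Step 3: when $P_t$ is hidden.** Let $\mathcal H_t$ be the event that exactly $t-1$ blocks have $h_b\ge\tau_t$, and that $h_{(r)}\le\tau_r-K$ for all $r\ge t$. We claim that

$$\mathrm E[\pi_t;\mathcal H_t]\le5L^{-4}. \tag{8}$$

Let $I_b=1\{h_b\ge\tau_t\}$ and $O_b=(y_b,I_b)$. The $O_b$ are i.i.d., with some law $\nu$. Given $\theta_b=x$, the pair $O_b$ has a density $f(x,O_b)$ with respect to $\nu$. This density satisfies

$$f(x,O_b)\le\frac{e^{\iota(x,y_b)}}{\nu(I_b\mid y_b)},\qquad\mathrm E_{X\sim\mathcal N(0,I)}f(X,O_b)=1 .$$

For a set $S$ of $t-1$ blocks, let $A_S$ be the event $\{b:I_b=1\}=S$. Let $\tilde{\mathrm P}_S$ be the law obtained by replacing $O_b$, for $b\notin S$, with independent draws from $\nu$. The true joint law of the codebook, $\omega_S$, $P_t$, and $O$ has density

$$\Gamma_S=\mathrm E_{\omega'}\prod_{b\notin S}f(X_b(\omega_b'),O_b)$$

relative to $\tilde{\mathrm P}_S$. Here $\omega'$ is drawn from the prior given $\omega_S$ and $P_t$.

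Let $P'$ be sampled from $\pi(t,\cdot\,;y)$, so that the left side of (8) equals $\mathrm P(P'=P_t,\mathcal H_t)$. Under $\tilde{\mathrm P}_S$, given the codebook, $\omega_S$, $O$, and $P'$, the polynomial $P_t$ is uniform on $Q$ values. Also $\tilde{\mathrm P}_S(A_S)=\mathrm P(A_S)$. Hence

$$\sum_S\mathrm P\big(P'=P_t,\ A_S,\ \Gamma_S\le\sqrt Q\big)\le\sum_S\frac{\sqrt Q}Q\,\mathrm P(A_S)\le L^{-4}. \tag{9}$$

Except with probability at most $2L^{-4}$, we have $\nu(I_b\mid y_b)\ge L^{-5}$ for all $b$. Fix $(\omega,\theta,y)$ in this event and in $\mathcal H_t\cap A_S$. For any set $U$ of $j$ blocks outside $S$,

$$\mathrm P(\omega'_U=\omega_U)\le\prod_{r=t}^{t+j-1}\frac Q{ne^{\tau_r}},\qquad\sum_{b\in U}h_b\le\sum_{r=t}^{t+j-1}(\tau_r-K).$$

The factors $Q$ allow for the conditioning on $P_t$. Now average $\Gamma_S$ over the false codewords. Each block with $\omega_b'\ne\omega_b$ contributes a factor of one, so

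$$\mathrm E[\Gamma_S\mid\omega,\theta,y]\le\sum_{U\subseteq S^c}\mathrm P(\omega'_U=\omega_U)\prod_{b\in U}L^5ne^{h_b}\le(1+L^5Qe^{-K})^L\le2 .$$

By Markov's inequality, $\Gamma_S>\sqrt Q$ has conditional probability at most $2L^{-4}$. Since the events $A_S$ are disjoint, combining this bound with (9) and the exceptional probability proves (8).

**Step 4: pivotal blocks.** By (F2) and the Berry–Esseen theorem, $h_b$ falls in any interval of length $x\ge1$ with probability at most $Cx/\sqrt k$. Moreover, $\mathrm P(h_b\ge\tau_t)=\frac12+O(L^{-1/2})$. Let $\mathcal G_{b,t}$ be the event that, among the blocks other than $b$:

- exactly $t-1$ have $h\ge\tau_t$; and
- for every $j\ge1$, fewer than $j$ have $|h-\tau_t|\le4Kj$.

Since $t=L/2+O(\sqrt L)$, Stirling's formula shows that the first condition has probability at least $c_0/\sqrt L$. Given which blocks lie above $\tau_t$, the second fails with probability at most

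$$\sum_{j\ge1}\binom Lj\Big(\frac{CKj}{\sqrt k}\Big)^j\le\sum_{j\ge1}(eC/C_1)^j\le\tfrac12$$

for large $C_1$. Thus $\mathrm P(\mathcal G_{b,t})\ge c_0/\sqrt L$.

Let $\mathcal A_{b,t}=\mathcal G_{b,t}\cap\{|h_b-\tau_t|\le2K\}$. On this event, block $b$ has rank $t$. Also, $h_{(r)}\ge\tau_r+3K$ for $r<t$, and $h_{(r)}\le\tau_r-3K$ for $r>t$. The events $\mathcal A_{b,t}$ are therefore disjoint. Within $\mathcal A_{b,t}$, the inequality $h_b\ge\tau_t+K$ implies $\mathcal R_t$, and $h_b\le\tau_t-K$ implies $\mathcal H_t$.

**Step 5: the gradient.** Let $z=g_b^\top\theta_b/\|\theta_b\|$. This is a standard normal variable, independent of the codebook, the addresses, and the remaining noise. We have

$$h_b=h_b^0+\tfrac12\|\theta_b\|z-\tfrac14z^2,$$

where $h_b^0$ does not depend on $z$ and has second moment $O(k)$. For a suitable absolute constant $C_2$, the event

$$\mathcal F_b=\{\sqrt k/2\le\|\theta_b\|\le2\sqrt k,\ |h_b^0|\le C_2\sqrt k\}$$

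has probability at least $\frac12$. It is independent of $\mathcal G_{b,t}$.

Fix everything but $z$, within $\mathcal F_b\cap\mathcal G_{b,t}$, and let $z_0=8(C_2+1)$. On $[-z_0,z_0]$, the function $h_b$ has slope in $[\sqrt k/8,2\sqrt k]$, and its range covers $[\tau_t-2K,\tau_t+2K]$. For $x\in[K,2K]$, let $z_\pm(x)$ be the points of this interval where $h_b=\tau_t\pm x$. Let $\varphi$ be the standard normal density. Since $|\partial\pi_t/\partial z|\le W$,

$$\mathrm E_z[W;\,|h_b-\tau_t|\le2K]\ge\varphi(z_0)\big[1-\big(1-\pi_t(z_+(x))\big)-\pi_t(z_-(x))\big].$$

Average over $x\in[K,2K]$, change variables from $x$ to $z$ in the last two terms, and integrate over the fixed variables. By (7) and (8),

$$\mathrm E[W;\mathcal A_{b,t}]\ge\varphi(z_0)\,\mathrm P(\mathcal F_b\cap\mathcal G_{b,t})-\frac{2\sqrt k}K\cdot6L^{-4}\ge\frac{c_0}{\sqrt L}.$$

Summing over the $Lm$ disjoint events gives $\mathrm EW\ge c_0L$.

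**Step 6: the candidates.** Pad $\theta$ with zeros, and $y$ with independent noise, to dimension $d-1$. Let $\bar\theta(y)=\mathrm E[\theta\mid y]$. Let $(\hat t,\hat P)$ attain the maximum defining $W(y)$, and let $v(y)$ be the corresponding gradient. Differentiating Bayes' formula gives

$$v(y)=\mathrm E\big[1\{P_{\hat t}=\hat P\}(\theta-\bar\theta(y))\,\big|\,y\big]. \tag{10}$$

Independently draw a uniform rotation $U$ of $\Re^{d-1}$, and uniform signs $\epsilon_j(t,P)$ for all $j\le J$, $t$, and $P$. Let $\rho$ be the maximum of $\|U\theta\|_1$ over the finite support of the prior.

The mean vector in our instance is $(U\theta,\rho)\in\Re^d$. The first $d-1$ coordinates of the data are $Uy$, and the last coordinate is uninformative. With $s=\mathrm{sign}(Uv(y))$, define

$$u_j=-\epsilon_j(\hat t,\hat P)\,\big(s,\ -s^\top U\bar\theta(y)/\rho\big)\in[-1,1]^d .$$

The loss of $u_j$ is $-\epsilon_j(\hat t,\hat P)\,s^\top U(\theta-\bar\theta(y))$, which has posterior mean zero. Hence, for every realization of the codebook, rotation, and signs, every selection rule has expected loss zero under the prior.

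Let $j^*$ be the least index maximizing $\sum_{t\in\mathcal T}\epsilon_j(t,P_t)$. It does not depend on the noise. For $\log J\le m$, the expected maximum of $J$ independent sums of $m$ uniform signs is at least $c_0\sqrt{m\log J}$. This condition holds for large $d$, since $\log J\le d^{1/7}$. By symmetry among the indices $t$,

$$\mathrm E_\epsilon\,\epsilon_{j^*}(t,P)=\mu\,1\{P=P_t\},\qquad\text{where }\mu\ge c_0\sqrt{\log J/m}.$$

By (10), the overall expected loss of $u_{j^*}$ is

$$-\mu\,\mathrm E\|Uv(y)\|_1\le-c_0\,\mu\sqrt d\;\mathrm EW\le-c_0\sqrt d\,L^{3/4}\sqrt{\log J}.$$

Fix a codebook, rotation, and signs for which the expected loss is at most this value. Every selection rule then has prior-averaged excess loss at least $c_0\sqrt d\,L^{3/4}\sqrt{\log J}$. The theorem follows because $L^{3/4}\asymp d^{1/4}/\sqrt{\log d}$. $\square$

*Proof of Theorem 5.* Let $Y_{-1}$ be a Poisson sample of mean size $N+1$, and obtain $y$ from it by one deletion step. The deleted observations form a Poisson sample of mean size one, independent of $y$. Moreover, $\chi^2(y\,\|\,Y_{-1})=e^{1/(N+1)}-1\le1/N$. Scores are bounded by the number of deleted observations, so the proof of Lemma 1 applies with $N$ in place of $d$.

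Given $(y,q)$, the mean of $s_j$ is the out-of-sample loss of $u_j(y)$. If $n$ observations are deleted, Hoeffding's lemma gives $\sum_jq_js_j-s_{\rm mix}\le\eta n^2/8$, and $\mathrm En^2=2$. The excess loss is therefore at most

$$\frac{3\Lambda}{\eta\sqrt N}+\frac\eta4=\sqrt{3\Lambda}\,N^{-1/4}.\qquad\square$$
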